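# Sharp bounds for the minimal residual method in terms of the condition number of the Krylov matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sadok proved that the minimal residual method cannot reach a relative residual norm $\rho$ in $k$ steps unless the Krylov matrix $[r_0,Ar_0,\dots,A^kr_0]$ has condition number at least of order $1/\rho$. This bound is attained by orthogonal matrices. We show that it improves by an explicit factor, exponential in $k$ when $\rho^{1/k}$ is fixed, whenever the origin is not an interior point of the field of values of $A$. Normality is not required. For every $k\geqslant2$ and every $\rho\in(0,1]$, the new bound is attained up to an absolute constant by symmetric matrices, by skew-symmetric matrices, and by matrices with positive definite symmetric part. The symmetric positive definite case is solved with the same precision. The results concern the Krylov matrix without individual rescaling of its columns.

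**Keywords:** GMRES, Krylov matrix, condition number, field of values, Hankel matrix

**AMS subject classification:** 65F10, 65F35, 15A12

## 1. Introduction

This paper determines how ill-conditioned the Krylov matrix $K_{k+1}=[r_0,Ar_0,\dots,A^kr_0]$ must be for the minimal residual method (MR) to reach a given accuracy in $k$ steps.

The MR method is usually implemented by MINRES [8] or GMRES [9]. Its residual norms have been related to Krylov matrices by Ipsen [5], by Liesen, Rozložník and Strakoš [6], and by Sadok [10]. From the Kantorovich inequality, Sadok [10, theorem 2] obtained

$$\frac{\|r_k^{\rm MR}\|}{\|r_0\|}\geqslant\frac{2\kappa(K_{k+1})}{1+\kappa(K_{k+1})^2}.\tag{1.1}$$

A mean reduction factor $q$ per step therefore requires $\kappa(K_{k+1})\geqslant q^{-k}$.

When $A$ is symmetric, $K_{k+1}^{\rm T}K_{k+1}$ is a Hankel matrix, and it is ill-conditioned whether or not the method converges; see Tyrtyshnikov [13] and Beckermann and Townsend [2]. Beckermann [1] proved for $k\geqslant 2$ that

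$$\kappa(K_{k+1})\geqslant\frac{\gamma^k}{4\sqrt{k+1}},\qquad\gamma=e^{2G/\pi}\approx1.792,\tag{1.2}$$

where $G$ is Catalan's constant. He also showed that (1.2) is sharp up to a factor $O(\sqrt k)$.

We find the law of which (1.1) and (1.2) describe the two ends. Suppose that the origin is not an interior point of the field of values of $A$. This covers the three classes singled out in [10]: symmetric matrices, skew-symmetric matrices, and matrices with positive definite symmetric part. For each class we determine the least condition number compatible with $\|r_k^{\rm MR}\|\leqslant\rho\|r_0\|$, up to constants independent of $k\geqslant2$ and $\rho$. For $\rho=q^k$ with $q\in(0,1]$ fixed, it is of exact order $\Phi(q)^kk^{-1/4}$. The function $\Phi$ is explicit and satisfies

$$\max(1/q,\gamma)<\Phi(q)<\gamma/q\qquad\text{for }0<q<1 .$$

Thus both known bounds are exponentially too small, while their product is exponentially too large. The case $\rho=1$ extends Beckermann's rate to nonnormal matrices satisfying our assumption. It also closes the gap $O(\sqrt k)$ left in [1].

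Section 2 fixes the notation and shows that (1.1) cannot be improved for general matrices. In section 3 we solve an extremal problem for monic polynomials. Weighted polynomials are also the tool of [1]; here the weight contains the unknown residual polynomial. Section 4 gives the lower bound and the examples that attain it. Section 5 treats symmetric positive definite matrices, for which $k$ has to be replaced by $2k$.

All computations are exact. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\kappa(K)=\|K\|/\sigma_{\min}(K)$, with $\kappa(K)=\infty$ if the columns of $K$ are dependent. For a polynomial $g$, we set $g^*(z)=\overline{g(\bar z)}$ and denote by $\|g\|$ the norm of its coefficient vector, so that $\|g\|^2=\frac1{2\pi}\int_0^{2\pi}|g(e^{i\phi})|^2d\phi$. Finally, $\log^+x=\max(0,\log x)$.

## 2. Definitions and preliminaries

Let $A$ be a nonsingular real or complex matrix, and let $r_0=b-Ax_0\ne0$. The $k$th MR residual satisfies

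$$\|r_k^{\rm MR}\|=\min\{\|g(A)r_0\|:\ \deg g\leqslant k,\ g(0)=1\}.$$

For real data the minimum is attained by a real polynomial. Given a class $\mathcal C$ of nonsingular matrices of arbitrary order and $0<\rho\leqslant1$, we define

$$\Gamma_k(\rho;\mathcal C)=\inf\{\kappa(K_{k+1}):\ A\in\mathcal C,\ r_0\neq 0,\ \|r_k^{\rm MR}\|\leqslant\rho\|r_0\|\}.$$

Inequality (1.1) says that $\Gamma_k(\rho;\mathcal C)\geqslant(1+\sqrt{1-\rho^2})/\rho$.

**Example 1.** Let $A$ be the cyclic shift of order $2k$, and let $r_0=e_1+te_{k+1}$ with $0\leqslant t<1$. Then $A^kr_0=te_1+e_{k+1}$. All columns of $K_{k+1}$ have the same norm, and only the first and the last can fail to be orthogonal. Hence

$$\kappa(K_{k+1})=\frac{1+t}{1-t},\qquad\frac{\|r_k^{\rm MR}\|}{\|r_0\|}=\frac{1-t^2}{1+t^2}.$$

So orthogonal matrices give equality in (1.1), for every $k$ and every value of the relative residual norm in $(0,1]$.

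We denote by $\mathcal H$ the class of nonsingular complex matrices for which $0$ is not an interior point of the field of values $\{x^HAx:\|x\|=1\}$. It contains all nonsingular real matrices that are symmetric, are skew-symmetric, or have a semidefinite symmetric part.

It is convenient to read the Krylov matrix backwards. With $B=A^{-1}$ and $v=A^kr_0$, its columns are $B^kv,\dots,Bv,v$. Therefore

$$\|r_k^{\rm MR}\|=\min\{\|p(B)v\|:\ p\text{ monic of degree }k\},\tag{2.1}$$

$$\sigma_{\min}(K_{k+1})\,\|g\|\leqslant\|g(B)v\|\qquad\text{if }\deg g\leqslant k.\tag{2.2}$$

Multiplying $A$ or $r_0$ by a number of modulus one changes neither $\kappa(K_{k+1})$ nor the residual norms.

We now introduce the quantity that replaces $1/\rho$. For $a\geqslant0$, let $m(\phi)=\max(a,\sin\phi)$ and

$$L(a)=\frac2\pi\int_0^{\pi/2}\log\bigl(2m(\phi)\bigr)\,d\phi,\qquad M(a)=\frac2\pi\int_0^{\pi/2}\operatorname{arsinh}m(\phi)\,d\phi .$$

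Both functions are continuous and strictly increasing. We have $L(0)=0$, and $L(a)=\log 2a$ for $a\geqslant1$. Since $\operatorname{arsinh}m-\log2m=\log\frac12(1+\sqrt{1+m^{-2}})$, the difference $M-L$ is positive and strictly decreasing. Given $k$ and $\rho$, we define $a$, $N$ and $E_k(\rho)$ by

$$kL(a)=\log\frac1\rho,\qquad N=k\bigl(M(a)-L(a)\bigr),\qquad E_k(\rho)=\frac{e^{N}}{\rho\,(1+N)^{1/4}}.\tag{2.3}$$

Note that $e^N/\rho=e^{kM(a)}$.

We shall use four classical facts.

(i) *Poisson's formula.* For $\operatorname{Im}z>0$, let $d\omega_z(y)=\operatorname{Im}z\,dy/(\pi|y-z|^2)$ on $\mathbb R$, and let $\omega=\omega_i$. Then $\int\log|y-\zeta|\,d\omega_z(y)=\log|z-\zeta|$ whenever $\operatorname{Im}\zeta\leqslant0$.

(ii) *Factorization.* A polynomial $Q$ of degree $2k$ that is positive on $\mathbb R$ can be written $Q=ff^*$, where $f$ has degree $k$, a positive leading coefficient, and all its zeros in the open lower half-plane. We call $f$ the spectral factor of $Q$. By (i),

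$$\log|f(z)|=\frac12\int\log Q\,d\omega_z\qquad\text{for }\operatorname{Im}z>0.\tag{2.4}$$

(iii) *Von Neumann's inequality* [7]. If the field of values of $B$ lies in a closed half-plane, and the rational function $R$ satisfies $|R|\leqslant1$ on that half-plane, then $\|R(B)\|\leqslant1$.

(iv) *The Fejér–Riesz inequality* [4, theorem 3.13]. Every polynomial $g$ satisfies $\int_{-1}^1|g(y)|^2dy\leqslant\pi\|g\|^2$.

## 3. Basic theory

### 3.1. A logarithmic potential

Let $\psi(z)=\log|z+\sqrt{z^2-1}|\geqslant0$ be the Green function of the complement of $[-1,1]$. It vanishes on $[-1,1]$, increases with $|z|$ on the rest of the real axis, and satisfies $\psi(im)=\operatorname{arsinh}m$ for $m>0$. If $\lambda_m$ is the arcsine distribution on $[-1/m,1/m]$, then (see [11])

$$\psi(mz)=\log2m+\int\log|z-t|\,d\lambda_m(t).\tag{3.1}$$

Let $a>0$ and $s=1/a$. We set

$$\nu=\frac2\pi\int_0^{\pi/2}\lambda_{m(\phi)}\,d\phi,\qquad U(z)=\int\log|z-t|\,d\nu(t).$$

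Representing a weighted equilibrium measure as an average of this kind is an idea of Buyarov and Rakhmanov [3]. The measure $\nu$ is an even probability measure on $[-s,s]$. Its distribution function is continuous and strictly increasing on that interval. By (3.1),

$$L(a)+U(z)=\frac2\pi\int_0^{\pi/2}\psi\bigl(m(\phi)z\bigr)\,d\phi,\tag{3.2}$$

so $U$ is continuous on $\mathbb C$.

**Lemma 1.**

1. $L(a)+U(y)\geqslant\log^+|y|$ for real $y$, with equality on $[-s,s]$.
2. $U(i)=M(a)-L(a)$, and $\int U\,d\omega_z=U(z)$ for $\operatorname{Im}z>0$. Moreover, $M(0)=\int\log^+|y|\,d\omega=\log\gamma$.
3. $0\leqslant U(ie^{i\delta})\leqslant(1-\delta^2/8)\,U(i)$ for $|\delta|\leqslant\pi/4$.

*Proof.* 1. We first show that

$$\frac2\pi\int_0^{\pi/2}\psi(y\sin\phi)\,d\phi=\log^+|y|\qquad\text{for }y\in\mathbb R.\tag{3.3}$$

Both sides vanish if $|y|\leqslant1$. If $|y|>1$, the left side equals

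$$\int\psi\,d\lambda_{1/|y|}=\log2+\iint\log|x-t|\,d\lambda_{1/|y|}(x)\,d\lambda_1(t).$$

By (3.1), the inner integral is $\log(|y|/2)$ for $t\in[-1,1]$. This proves (3.3).

Now $\psi(m(\phi)y)\geqslant\psi(y\sin\phi)$. Equality holds when $|y|\leqslant s$, because then either $m(\phi)=\sin\phi$ or both terms vanish. The assertion follows from (3.2) and (3.3).

2. The first formula is (3.2) at $z=i$, and the second follows from (i). By (3.1) and (i), we also have $\operatorname{arsinh}(\sin\phi)=\int\psi(y\sin\phi)\,d\omega(y)$. Averaging over $\phi$ and using (3.3), we get

$$M(0)=\int\log^+|y|\,d\omega=\frac2\pi\int_1^\infty\frac{\log y}{1+y^2}\,dy=\frac{2G}\pi .$$

3. Since $\nu$ is even,

$$U(ie^{i\delta})=\frac14\int\log\bigl((1+t^2)^2-4t^2\sin^2\delta\bigr)\,d\nu(t).$$

For $|\delta|\leqslant\pi/4$ the argument of the logarithm is at least $1+t^4$, which gives the lower bound. From $\log(1-x)\leqslant-x$ we obtain $U(ie^{i\delta})\leqslant U(i)-J\sin^2\delta$, where

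$$J=\int\frac{t^2\,d\nu(t)}{(1+t^2)^2}=\frac2\pi\int_0^{\pi/2}\frac{m(\phi)\,d\phi}{2(1+m(\phi)^2)^{3/2}}.$$

The last equality follows from $\int(c+t^2)^{-1}d\lambda_m=(c^2+c/m^2)^{-1/2}$ and its derivative at $c=1$.

If $a\geqslant1$, then $J\geqslant2^{-5/2}a^{-2}$ and $U(i)=\log\frac12(1+\sqrt{1+a^{-2}})\leqslant a^{-2}/4$. If $a<1$, then $\sin\phi\leqslant m(\phi)\leqslant1$, so $J\geqslant2^{-5/2}\cdot2/\pi>0.11$, while $U(i)\leqslant M(0)<0.59$. In both cases $J\geqslant U(i)/6$. It remains to note that $\sin^2\delta\geqslant3\delta^2/4$ for $|\delta|\leqslant\pi/4$. □

### 3.2. An extremal problem for monic polynomials

**Theorem 1.** Let $0<\rho\leqslant1$, and let $a$ be given by (2.3). Every monic complex polynomial $p$ of degree $k$ satisfies

$$\int\log\max\bigl(1,\,|y|^k,\,|p(y)|/\rho\bigr)\,d\omega(y)\geqslant kM(a).$$

*Proof.* If $\rho=1$, then $a=0$, and we use part 2 of lemma 1. Let $\rho<1$ and $s=1/a$. Define

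$$\chi(y)=1-\sqrt{\frac{\max(s^2-y^2,0)}{1+s^2}}\in[0,1],\qquad h(z)=\int\log|z-y|\,\chi(y)\,d\omega(y).$$

The function $h$ is continuous on $\mathbb C$. We claim that

$$h(z)\geqslant h(0)\quad\text{for all }z\in\mathbb C,\qquad\text{with equality on }[-s,s].\tag{3.4}$$

Consider

$$C(z)=\frac1{1+z^2}\left(\frac{\sqrt{z^2-s^2}}{\sqrt{1+s^2}}-i\right),$$

where $\sqrt{z^2-s^2}\sim z$ at infinity. The expression in parentheses vanishes at $z=i$. Hence $C$ is analytic in the upper half-plane, continuous up to the real axis, and $O(1/z)$ at infinity. For real $y$ we have $\operatorname{Im}C(y)=-\chi(y)/(1+y^2)$. Schwarz's integral formula gives

$$C(z)=\int\frac{\chi(y)\,d\omega(y)}{z-y}.$$

Thus $\operatorname{Re}C$ is the horizontal derivative of $h$ in the upper half-plane. By continuity, $h(t)-h(0)=\int_0^t\operatorname{Re}C(y)\,dy$ for real $t$. The integrand vanishes on $[-s,s]$ and has the sign of $y$ elsewhere. This proves (3.4) on the real axis. The general case follows from $h(z)\geqslant h(\operatorname{Re}z)$.

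Let $t_1,\dots,t_k$ be the zeros of $p$. By (3.4) and Fubini's theorem,

$$\int\chi\log|p|\,d\omega=\sum_{l=1}^kh(t_l)\geqslant k\int h\,d\nu=k\int\chi\,U\,d\omega .$$

Moreover, $1-\chi$ vanishes outside $[-s,s]$, and $\log^+|y|=L(a)+U(y)$ on this interval. A maximum is at least any convex combination, and $\log(1/\rho)=kL(a)$. So the integral in the theorem is at least

$$\int\Bigl(\chi\log\frac{|p|}\rho+(1-\chi)\,k\log^+|y|\Bigr)d\omega\geqslant k\int\bigl(L(a)+U\bigr)\,d\omega=kM(a).\qquad\square$$

For the examples we need polynomials that are nearly extremal. As usual [11], we place their zeros at quantiles of $\nu$. A suitable shift of the quantiles keeps the error bounded independently of the degree and of $a$.

We denote by $\Sigma$ the arc $\{ie^{i\delta}:|\delta|\leqslant\pi/4\}$, and we set $\beta(z)=(z-i)/(z+i)$. On $\Sigma$ we have $|\beta|\leqslant\sqrt2-1$.

**Lemma 2.** For every $a>0$ and every integer $j\geqslant0$, there is a real monic polynomial $P$ of degree $j$ such that

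$$\frac12\int\log\bigl(1+P(y)^2e^{-2jU(y)}\bigr)\,d\omega_z(y)\leqslant\log(2+\sqrt2)\qquad\text{for }z\in\Sigma .$$

*Proof.* For $j=0$ take $P=1$. Let $j\geqslant1$, and let $F$ be the distribution function of $\nu$. For $0<\xi<1$, let $P$ be the monic polynomial with zeros $F^{-1}((l-\xi)/j)$, $l=1,\dots,j$. The mean of $\log|P(i)|$ over $\xi$ equals $jU(i)$. We fix $\xi$ so that $\log|P(i)|\leqslant jU(i)$.

The number of zeros of $P$ in $(-\infty,t]$ is $n(t)=\lfloor jF(t)+\xi\rfloor$. Hence $\xi-1\leqslant n-jF\leqslant\xi$, and $n-jF$ vanishes outside $[-s,s]$. For $\operatorname{Im}z>0$, put

$$D(z)=\int\log(z-t)\,d(n-jF)(t)=\int\frac{n(t)-jF(t)}{z-t}\,dt .$$

Then $\operatorname{Re}D=\log|P|-jU$, and $\operatorname{Im}D(z)=-\pi\int(n-jF)\,d\omega_z$ stays in a fixed interval of length $\pi$. Multiplying $e^D$ by a suitable constant of modulus one, we obtain an analytic function $W$ with

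$$\operatorname{Re}W\geqslant0,\qquad|W|=|P|e^{-jU},\qquad|W(i)|\leqslant1 .$$

The Herglotz representation gives $|W(z)-W(i)|\leqslant2|\beta(z)|\operatorname{Re}W(i)/(1-|\beta(z)|)$. Therefore $|W|\leqslant1+\sqrt2$ on $\Sigma$.

The harmonic function $\log|1+W|$ is at least $\frac12\log(1+|W|^2)\geqslant0$. A nonnegative harmonic function dominates the Poisson integral of its boundary values. So the integral in the lemma is at most $\log|1+W(z)|\leqslant\log(2+\sqrt2)$. □

### 3.3. The coefficients of a polynomial with no zeros in the upper half-plane

The Cauchy–Schwarz inequality gives $\|g\|\geqslant|g(i)|/\sqrt{\deg g+1}$. We need a finer estimate, in which the degree does not appear.

**Lemma 3.** Let $g$ be a polynomial with leading coefficient $\ell$ and no zeros in the open upper half-plane. If $|\ell|\geqslant1/\rho$ and $|g(i)|\geqslant e^N/\rho$ with $N\geqslant0$, then

$$\|g\|\geqslant\frac{e^N}{3\rho\,(1+N)^{1/4}}.$$

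*Proof.* Write a zero of $g$ as $\zeta=-iw$, where $\operatorname{Re}w\geqslant0$. Put $u=1/(1+w)$ and $x=\operatorname{Re}u$. Then $|u|=1/|i-\zeta|$ and $|u|^2\leqslant x\leqslant1$. It follows that

$$0\leqslant\operatorname{Re}\bigl(u(1-u)\bigr)=x-x^2+(\operatorname{Im}u)^2\leqslant2x(1-x)\leqslant 2(1-x).$$

Let $0\leqslant\delta\leqslant1/2$ and $\theta=2\delta^2\leqslant1$. Using $2(1-\cos\delta)\leqslant\delta^2$ and the concavity of $x^\theta$, we get

$$\frac{|ie^{i\delta}-\zeta|\,|ie^{-i\delta}-\zeta|}{|i-\zeta|^2}=\bigl|1-2(1-\cos\delta)\,u(1-u)\bigr|\geqslant1-\theta(1-x)\geqslant x^\theta\geqslant|i-\zeta|^{-2\theta}.$$

Taking the product over all zeros yields

$$|g(ie^{i\delta})|\,|g(ie^{-i\delta})|\geqslant|\ell|^{2\theta}|g(i)|^{2-2\theta}\geqslant\rho^{-2}e^{2N-4N\delta^2}.$$

With $\delta_0=1/(2\sqrt{1+N})$, the arithmetic–geometric mean inequality now gives

$$\|g\|^2\geqslant\frac{e^{2N}}{\pi\rho^2}\int_0^{\delta_0}e^{-4N\delta^2}d\delta\geqslant\frac{e^{2N}}{2\pi\rho^2\sqrt{1+N}}\int_0^1e^{-t^2}dt .$$

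The last integral exceeds $0.74$, and $0.74/(2\pi)>1/9$. □

## 4. The rate of convergence and the condition number

We begin with the lower bound.

**Theorem 2.** Let $A\in\mathcal H$, $k\geqslant1$ and $0<\rho\leqslant1$. If $\|r_k^{\rm MR}\|\leqslant\rho\|r_0\|$, then

$$\kappa(K_{k+1})\geqslant\tfrac19E_k(\rho).$$

*Proof.* The field of values is convex. After multiplying $A$ by a number of modulus one, we may therefore assume that it lies in the closed upper half-plane. The field of values of $B=A^{-1}$ then lies in the closed lower half-plane.

Let $p$ attain the minimum in (2.1). Since $v$ and $B^kv=r_0$ are columns of $K_{k+1}$, the three vectors

$$v,\qquad B^kv,\qquad\rho^{-1}p(B)v\tag{4.1}$$

have norm at most $\|K_{k+1}\|$. Let $f$ be the spectral factor of

$$Q(z)=1+z^{2k}+\rho^{-2}p(z)p^*(z).$$

Dividing $Q=ff^*$ by $f^*$, we obtain

$$f=\frac1{f^*}\cdot1+\frac{z^k}{f^*}\cdot z^k+\frac{p^*}{\rho f^*}\cdot\frac p\rho .$$

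The rational functions $1/f^*$, $z^k/f^*$ and $p^*/(\rho f^*)$ have their poles in the open upper half-plane. They are bounded at infinity and have modulus at most one on the real axis. By the maximum principle they are bounded by one in the closed lower half-plane. We evaluate the last identity at $B$ and apply it to $v$. Von Neumann's inequality and (4.1) give $\|f(B)v\|\leqslant3\|K_{k+1}\|$. By (2.2),

$$\kappa(K_{k+1})\geqslant\tfrac13\|f\|.\tag{4.2}$$

The leading coefficient of $f$ is $\sqrt{1+\rho^{-2}}\geqslant1/\rho$. By (2.4) and theorem 1,

$$|f(i)|\geqslant e^{kM(a)}=e^N/\rho .\tag{4.3}$$

Lemma 3 now shows that $\|f\|\geqslant E_k(\rho)/3$. □

The same argument gives an explicit bound on the residual norm, to be compared with (1.1).

**Corollary 1.** Let $A\in\mathcal H$, let $K_{k+1}$ have full column rank, and put $\tau=\bigl(3\sqrt{k+1}\,\kappa(K_{k+1})\bigr)^{1/k}$. Then

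$$\frac{\|r_k^{\rm MR}\|}{\|r_0\|}\geqslant\Bigl(\tau-\frac1\tau\Bigr)^{-k}.$$

*Proof.* Let $\rho>0$ be the left side. By (4.2), (4.3) and the Cauchy–Schwarz inequality, $\tau\geqslant e^{M(a)}$. The function $x\mapsto\operatorname{arsinh}(e^x/2)$ is convex, so Jensen's inequality gives $M(a)\geqslant\operatorname{arsinh}(e^{L(a)}/2)$. Hence $\tau-1/\tau\geqslant2\sinh M(a)\geqslant e^{L(a)}=\rho^{-1/k}$. □

We next show that only the constant in theorem 2 can be improved. The construction uses a weight of Bernstein–Szegő type. We estimate the smallest eigenvalue of its moment matrix through the values of orthonormal polynomials on the unit circle, as Szegő [12] and Widom and Wilf [14] did for a fixed weight.

**Theorem 3.** Let $k\geqslant2$ and $0<\rho\leqslant1$. There are a nonsingular real matrix $A$ and a real vector $r_0\neq0$ such that

$$\|r_k^{\rm MR}\|\leqslant\rho\|r_0\|\qquad\text{and}\qquad\kappa(K_{k+1})\leqslant500\,E_k(\rho).$$

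The matrix $A$ can be chosen symmetric, or skew-symmetric, or with positive definite symmetric part.

*Proof.* We treat $\rho<1$ and obtain the constant $490$. The case $\rho=1$ then follows from the continuity of $E_k$.

1. *The measure.* Let $a$ be given by (2.3), let $j=k-2$, and let $P$ be the polynomial of lemma 2. Set

$$Q(y)=(y^2+4)^2\Bigl(1+y^{2j}+\frac{P(y)^2+P(-y)^2}{\rho^2}\Bigr).$$

This is an even polynomial of degree $2k$, and $Q(y)\geqslant\max(1,y^{2k})$ on $\mathbb R$. Let $d\mu_0=d\omega/Q$. Let $\mu$ be obtained from $\mu_0$ by adding the mass $4^{-k}/2$ at each of the points $\pm2$. Both measures are even and have finite moments up to order $2k$. Let $H_0$ and $H$ be their Hankel moment matrices of order $k+1$. Then $H_0$ is positive definite and $H-H_0$ is positive semidefinite.

The polynomial $p(y)=(y^2-4)P(y)$ is monic of degree $k$. It vanishes at $\pm2$ and satisfies $p^2<\rho^2Q$ on $\mathbb R$. Hence

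$$\int p^2\,d\mu<\rho^2\leqslant\rho^2\int y^{2k}\,d\mu .\tag{4.4}$$

2. *The norm of $H$.* Let $\deg g\leqslant k$. By (iv), the interval $[-1,1]$ contributes at most $\|g\|^2$ to $\int|g|^2d\mu_0$. The same holds for its complement: substitute $y=1/x$, which preserves $\omega$, and apply (iv) to $x^kg(1/x)$. The two point masses contribute at most $4^{-k}(1+4+\dots+4^k)\|g\|^2$ to $\int|g|^2d\mu$. Therefore

$$\|H\|\leqslant10/3.\tag{4.5}$$

3. *The spectral factor $f$ of $Q$.* Part 1 of lemma 1 and the inequality $e^{jL(a)}\leqslant1/\rho$ give $1+y^{2j}\leqslant2\rho^{-2}e^{2jU(y)}$. Since $U$ is even,

$$Q(y)\leqslant\frac2{\rho^2}\,|y+2i|^4e^{2jU(y)}\bigl(1+P(y)^2e^{-2jU(y)}\bigr)\bigl(1+P(-y)^2e^{-2jU(-y)}\bigr).$$

Let $z\in\Sigma$. We insert this bound in (2.4) and apply lemma 2 at $z$ and at $-\bar z\in\Sigma$. Since $|z+2i|\leqslant3$ and $U(z)\geqslant0$, we get

$$|f(z)|\leqslant9\sqrt2\,(2+\sqrt2)^2\rho^{-1}e^{jU(z)}\leqslant149\,\rho^{-1}e^{kU(z)}.\tag{4.6}$$

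4. *The norm of $H^{-1}$.* Let $\pi_0,\dots,\pi_k$ be the orthonormal polynomials of $\mu_0$, and let

$$\Lambda(z)=\sum_{l=0}^k|\pi_l(z)|^2=\max\Bigl\{|g(z)|^2:\ \deg g\leqslant k,\ \int|g|^2d\mu_0=1\Bigr\}.$$

If the columns of $\Pi$ are the coefficient vectors of the $\pi_l$, then $H_0^{-1}=\Pi\Pi^{\rm T}$. Hence $\operatorname{trace}H_0^{-1}$ is the mean of $\Lambda$ over the unit circle.

The zeros of $\pi_l$ are real and symmetric about the origin. Thus $|\pi_l(ie^{i\delta})|^2$ is a constant times a product of factors $(1+t^2)^2-4t^2\sin^2\delta$ with $t$ real. Consequently $\Lambda(ie^{i\delta})$ is a nonincreasing function of $\sin^2\delta$, and

$$\|H^{-1}\|\leqslant\operatorname{trace}H_0^{-1}\leqslant\frac4\pi\int_0^{\pi/4}\Lambda(ie^{i\delta})\,d\delta .$$

If $\deg g\leqslant k$, then $g/f$ is bounded and analytic in the upper half-plane. Expanding it in powers of $\beta$, which are orthonormal with respect to $\omega$, we obtain

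$$\Bigl|\frac{g(z)}{f(z)}\Bigr|^2\leqslant\frac1{1-|\beta(z)|^2}\int\Bigl|\frac gf\Bigr|^2d\omega\leqslant\frac54\int|g|^2d\mu_0\qquad\text{for }z\in\Sigma .$$

So $\Lambda\leqslant\frac54|f|^2$ on $\Sigma$. By (4.6), part 3 of lemma 1 and the equality $kU(i)=N$,

$$\Lambda(ie^{i\delta})\leqslant\tfrac54\cdot149^2\rho^{-2}e^{2N-N\delta^2/4}\qquad\text{for }0\leqslant\delta\leqslant\pi/4.$$

Finally,

$$\frac4\pi\int_0^{\pi/4}e^{-N\delta^2/4}d\delta\leqslant\min\Bigl(1,\frac{16}{\pi N}\Bigr)^{1/2}\leqslant\Bigl(\frac{1+16/\pi}{1+N}\Bigr)^{1/2}\leqslant\frac{5}{2\sqrt{1+N}} .$$

Together with (4.5), this gives

$$\kappa(H)\leqslant\tfrac{10}3\cdot\tfrac54\cdot\tfrac52\cdot149^2E_k(\rho)^2<\bigl(490\,E_k(\rho)\bigr)^2.\tag{4.7}$$

5. *The matrices.* Inequalities (4.4) and (4.7) are strict and involve only the moments of order at most $2k$. We approximate these moments by those of a finitely supported measure, with equal masses $w_l>0$ at points $\pm y_l\neq0$. For a sufficiently good approximation, again denoted by $\mu$, the moment matrix $H$ is positive definite and satisfies (4.7), and $\int p^2d\mu<\rho^2\int y^{2k}d\mu$. Set

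$$B=\bigoplus_l\begin{pmatrix}y_l&0\\0&-y_l\end{pmatrix},\qquad v=\bigoplus_l\sqrt{w_l}\begin{pmatrix}1\\1\end{pmatrix},\qquad A=B^{-1},\qquad r_0=B^kv.\tag{4.8}$$

Then $\|g(B)v\|^2=\int|g|^2d\mu$ for every polynomial $g$. Hence $\kappa(K_{k+1})=\kappa(H)^{1/2}<490E_k(\rho)$, and $\|r_k^{\rm MR}\|<\rho\|r_0\|$ by (2.1). This is the symmetric example.

Now replace the blocks of $B$ by $\begin{pmatrix}0&-y_l\\y_l&0\end{pmatrix}$. The Hermitian matrix $iB$ and the vector $v$ have the same spectral measure $\mu$. Since factors of modulus one play no role, the real skew-symmetric matrix $A=B^{-1}$ and the vector $r_0=B^kv$ satisfy the same two strict inequalities. By continuity, these persist for $A+\varepsilon I$ with $\varepsilon>0$ small. The symmetric part of this matrix is $\varepsilon I$. □

Theorems 2 and 3 together give our main result.

**Theorem 4.** Let $\mathcal C$ be $\mathcal H$, or one of the following classes of nonsingular real matrices: symmetric, skew-symmetric, or with positive definite symmetric part. For all $k\geqslant2$ and $0<\rho\leqslant1$,

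$$\tfrac19E_k(\rho)\leqslant\Gamma_k(\rho;\mathcal C)\leqslant500\,E_k(\rho).$$

**Remarks.**

1. Fix $q\in(0,1]$, and put $\Phi(q)=e^{M(a)}$, where $L(a)=\log(1/q)$. Then $\Gamma_k(q^k;\mathcal C)$ is of exact order $\Phi(q)^kk^{-1/4}$. The inequalities for $\Phi$ in section 1 hold because $M$ is strictly increasing and $M-L$ is positive and strictly decreasing. For $q\leqslant1/2$ we have $a=1/(2q)$, and
$$\Phi(q)=\frac{1+\sqrt{1+4q^2}}{2q}.$$
For instance, a mean reduction factor $1/2$ requires the growth rate $1+\sqrt2$, whereas (1.1) gives $2$. For $q\leqslant 1/2$ we also have $\Phi(q)-1/\Phi(q)=1/q$. So the rate in corollary 1 is asymptotically attained for every fixed $\tau\geqslant1+\sqrt2$.

2. For $\rho=1$ there is no constraint on the residual. Thus the least condition number of a Krylov matrix with $k+1$ columns is of exact order $\gamma^kk^{-1/4}$, both for symmetric matrices and for the whole class $\mathcal H$.

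3. For $0<a<1$ we have $L'(a)=\frac{2\arcsin a}{\pi a}$ and $M'(a)=\frac{2\arcsin a}{\pi\sqrt{1+a^2}}$. Hence $M(a)-M(0)\sim\frac\pi4L(a)^2$ as $a\to0$. For fixed $t\geqslant 0$, it follows that
$$\lim_{k\to\infty}E_k\bigl(e^{-t\sqrt k}\bigr)/E_k(1)=e^{\pi t^2/4}.$$
A relative residual norm $e^{-\sqrt k}$ therefore costs only a constant factor beyond the ill-conditioning that is present in any case.

4. When the $k$th iterate of the orthogonal residual method exists, its residual norm is at least $\|r_k^{\rm MR}\|$. So theorem 2 and corollary 1 also hold for that method. We do not claim theorem 3 for it.

The lower bound holds for every rescaling $cA$ of the matrix, since $\mathcal H$ is a cone. It does not extend to an independent rescaling of each column.

**Example 2.** Let $0<\rho<1$ and $c=\sqrt{1-\rho^2}$, and take

$$A=\operatorname{diag}(1,T^2,T^4,\dots,T^{2k}),\qquad r_0=(\rho,\ c,\ T^{1-2^2},\dots,T^{1-k^2})^{\rm T}.$$

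For $l\geqslant1$, entry $l+1$ of $A^jr_0$ is of order $T^{1+j^2-(l-j)^2}$, while the first entry is $\rho$. As $T\to\infty$, the Krylov matrix with normalized columns tends to $[\rho e_1+ce_2,e_2,\dots,e_{k+1}]$. Its condition number tends to $(1+c)/\rho$, and the relative residual norm tends to $\rho$. So, for normalized columns, equality in (1.1) is approached even by symmetric positive definite matrices.

## 5. Symmetric positive definite case

The symmetric matrices in (4.8) are indefinite, and this cannot be avoided. Let $\mathcal P$ be the class of real symmetric positive definite matrices.

**Theorem 5.** For all $k\geqslant1$ and $0<\rho\leqslant1$,

$$\tfrac1{11}E_{2k}(\rho)\leqslant\Gamma_k(\rho;\mathcal P)\leqslant500\,E_{2k}(\rho).$$

*Proof.* 1. *Lower bound.* Let $A\in\mathcal P$, and suppose that $\|r_k^{\rm MR}\|\leqslant\rho\|r_0\|$. Since $B$ is symmetric, the minimum in (2.1) is attained by a real polynomial $p$. Let $N$ be given by (2.3) with $2k$ in place of $k$, and let $f$ be the spectral factor of

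$$Q(y)=1+y^{4k}+\rho^{-2}p(y^2)^2 .$$

The leading coefficient of $f$ is at least $1/\rho$. Theorem 1, applied to $p(y^2)$, and (2.4) give $|f(i)|\geqslant e^N/\rho$.

Since $Q$ is real and even, the zeros of $f$ are symmetric about the imaginary axis. As $f$ has even degree, it follows that $f^*(z)=f(-z)$. Hence $g=f+f^*$ is real and even, and we can write $g(z)=\tilde g(z^2)$ with $\deg\tilde g=k$.

In the open upper half-plane we have $|f|>|f^*|$, so $g$ has no zeros there. Its leading coefficient is twice that of $f$. The number $f(i)=f^*(-i)=\overline{f(i)}$ is real, and

$$f(i)f^*(i)=Q(i)=2+\rho^{-2}p(-1)^2>0 .$$

Thus $f(i)$ and $f^*(i)$ are real and have the same sign, so $|g(i)|\geqslant|f(i)|$. By lemma 3,

$$\|\tilde g\|=\|g\|\geqslant\tfrac13E_{2k}(\rho).$$

On the real axis $g^2\leqslant4Q$. This means that $\tilde g(\lambda)^2\leqslant4\bigl(1+\lambda^{2k}+\rho^{-2}p(\lambda)^2\bigr)$ for $\lambda\geqslant0$. The eigenvalues of $B$ are positive, so

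$$\|\tilde g(B)v\|^2\leqslant4\bigl(\|v\|^2+\|B^kv\|^2+\rho^{-2}\|p(B)v\|^2\bigr)\leqslant12\|K_{k+1}\|^2 .$$

By (2.2), $\kappa(K_{k+1})\geqslant E_{2k}(\rho)/(3\sqrt{12})\geqslant E_{2k}(\rho)/11$.

2. *Upper bound.* Take the symmetric example (4.8) constructed for step $2k$. In each block the two entries of $r_0$ are equal and the two eigenvalues are opposite. Hence $\|g(A)r_0\|=\|g(-A)r_0\|$ for every polynomial $g$. Replacing the residual polynomial by its even part therefore does not increase the residual norm.

Consequently, $k$ steps of the MR method for $A^2\in\mathcal P$ and $r_0$ reach a relative residual norm at most $\rho$. The Krylov matrix $[r_0,A^2r_0,\dots,A^{2k}r_0]$ consists of columns of $[r_0,Ar_0,\dots,A^{2k}r_0]$. Its condition number is thus at most $500E_{2k}(\rho)$. □

For a fixed mean reduction factor $q$, the least condition number in the class $\mathcal P$ is therefore of exact order $\Phi(\sqrt q)^{2k}k^{-1/4}$. For $q=1/4$ the growth rate is $3+2\sqrt2\approx5.83$. The corresponding rates are $2+\sqrt5\approx4.24$ for symmetric matrices and $4$ for general matrices.

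## References

[1] B. Beckermann, The condition number of real Vandermonde, Krylov and positive definite Hankel matrices, Numer. Math. 85 (2000) 553–577.

[2] B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017) 1227–1248.

[3] V.S. Buyarov and E.A. Rakhmanov, Families of equilibrium measures in an external field on the real axis, Sb. Math. 190 (1999) 791–802.

[4] P.L. Duren, *Theory of $H^p$ Spaces* (Academic Press, New York, 1970).

[5] I.C.F. Ipsen, Expressions and bounds for the GMRES residual, BIT 40 (2000) 524–535.

[6] J. Liesen, M. Rozložník and Z. Strakoš, Least squares residuals and minimal residual methods, SIAM J. Sci. Comput. 23 (2002) 1503–1525.

[7] J. von Neumann, Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes, Math. Nachr. 4 (1951) 258–281.

[8] C.C. Paige and M.A. Saunders, Solution of sparse indefinite systems of linear equations, SIAM J. Numer. Anal. 12 (1975) 617–629.

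[9] Y. Saad and M.H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Statist. Comput. 7 (1986) 856–869.

[10] H. Sadok, Analysis of the convergence of the minimal and the orthogonal residual methods, Numer. Algorithms 40 (2005) 201–216.

[11] E.B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, Berlin, 1997).

[12] G. Szegő, On some Hermitian forms associated with two given curves of the complex plane, Trans. Amer. Math. Soc. 40 (1936) 450–461.

[13] E.E. Tyrtyshnikov, How bad are Hankel matrices?, Numer. Math. 67 (1994) 261–269.

[14] H. Widom and H. Wilf, Small eigenvalues of large Hankel matrices, Proc. Amer. Math. Soc. 17 (1966) 338–344.
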